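# Learning Domain Relations Efficiently from Weakly Related Gaussian Meta-Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be carried to an unseen domain by averaging the heads of related training domains, provided we know which domains are related for the task. Yao et al. (2024) learn these relations from meta-data, and find that learning works best when a fixed relation is also available. We prove that a task-independent fixed relation can supply a large computational advantage. We model it as the correlation matrix $(a_{ij})$ of $p$-dimensional Gaussian meta-data across $N$ domains, with bounded row sums and bounded inverse.

First, $O(p)$ related pairs of any constant strength let a polynomial-time method compete, to any fixed accuracy, with every Lipschitz model on a fixed number of linear features. The true heads may be any bounded function of the meta-data.

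Second, we determine how much relatedness is needed for single-index tasks with a Gaussian direction, a known channel with bounded likelihood ratios, generative exponent $k\ge3$, and polynomially weak relations. If the channel's Hermite coefficient of order $k+1$ is nonzero, the threshold is
$$N\Big(\sqrt p+\sum_{i\ne j}a_{ij}^{2k}\Big)^{k-2}=p^{k-1}.$$
Even channels have a different threshold, which we also determine. A polynomial factor above the threshold, a polynomial-time method succeeds. A polynomial factor below it, low-degree predictors are asymptotically no better than a constant.

## 1 Introduction

Predictors are often deployed in domains that contributed no training data. A binding model, for example, may be applied to a protein that has never been assayed. Such a domain usually comes with meta-data, such as the protein's sequence. The D³G method of Yao et al. (2024) uses this information by training one head per domain and averaging the heads according to their relation to the test domain.

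The theory of Yao et al. assumes that the right low-dimensional representation of the meta-data is given. In practice it must be learned, and their ablation indicates that this is difficult. On all four benchmarks in that ablation, learned relations alone do worse than fixed relations alone, while the combination does best. Learning theory suggests one source of the difficulty. With independent Gaussian meta-data in $\mathbb R^p$, about $p$ domains identify a single relevant direction. Yet statistical-query and low-degree methods need about $p^{k/2}$ domains, where the generative exponent $k$ can be arbitrarily large (Damian et al., 2024). It is not clear why a fixed relation, chosen without regard to the task, should help.

Our answer is that related domains act as perturbations of one another. Comparing their heads reveals the directions of the meta-data to which the task is sensitive, even if the correlation is small and each domain has one example.

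We analyze this effect for Gaussian meta-data whose correlation matrix has bounded row sums and bounded inverse. Theorem 4.1 shows that $O(p)$ related pairs of constant strength suffice to compete with the best Lipschitz model of any fixed dimension, for arbitrary bounded heads. Theorems 4.2 and 4.3 treat polynomially weak relations and noisy single-index tasks with a random direction. They give polynomial-time algorithms and low-degree lower bounds whose exponents match, for every relation matrix in this class, when the channel is skewed or even in the sense defined below.

## 2 Preliminaries

**Out-of-Domain Generalization.** Training domain $i\in[N]$ has meta-data $m_i\in\mathbb R^p$ and a dataset $S_i$ of any size. Given the meta-data, the datasets are independent, and the law of $S_i$ is a function of $m_i$, common to all domains. Each domain trains a head $\varphi_i=\varphi(S_i)$ in the unit ball of $\mathbb R^d$, where $d\le p$. The *head map* is $\theta(m)=\mathbb E[\varphi(S)\mid m]$. The test domain has independent meta-data $m_0\sim\mathcal N(0,I_p)$, and the risk of a predicted head is
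$$\mathcal R(\hat\theta)=\mathbb E_{m_0}|\hat\theta(m_0)-\theta(m_0)|^2 .$$
For linear heads on bounded, whitened features $e(x)$ with bounded labels, one may take $\varphi$ proportional to $y\,e(x)$ for a single example. Then $\mathcal R$ is proportional to the excess squared loss in the test domain.

**Fixed Relations and Meta-Data.** The fixed relation is a known symmetric matrix $A=(a_{ij})$ with nonnegative entries and unit diagonal. For a constant $\kappa$, we assume
$$\max_i\sum_j a_{ij}\le\kappa,\qquad A\succeq\kappa^{-1}I. \tag{1}$$
The matrix $M\in\mathbb R^{N\times p}$ with rows $m_i$ has independent $\mathcal N(0,A)$ columns. Thus each $m_i$ is standard Gaussian, and $A$ says nothing about which directions matter. Examples include families of bounded size, time series with $a_{ij}=\rho^{|i-j|}$, and any graph with edge weight $\rho$ and degrees at most $1/(2\rho)$. Unrelated domains have $A=I$.

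**Single-Index Tasks.** In a single-index task, $u\sim\mathcal N(0,I_p/p)$ is independent of the meta-data, $Z_i=\langle u,m_i\rangle$, and $S_i\sim P_{Z_i}$. The *channel* $(P_z)$ and the map $\varphi$ do not depend on $p$. We write $\theta(m)=\vartheta(\langle u,m\rangle)$.

Let $Z\sim\mathcal N(0,1)$, let $h_l$ be the orthonormal Hermite polynomials, and define
$$\bar P=\mathbb E P_Z,\qquad L(S,z)=\frac{dP_z}{d\bar P}(S),\qquad \zeta_l(S)=\mathbb E_Z[L(S,Z)h_l(Z)].$$
The *generative exponent* $k$ is the least $l\ge1$ with $\zeta_l\neq0$ in $L^2(\bar P)$. We call the channel *skewed* if $\zeta_{k+1}\ne0$, and *even* if $P_z=P_{-z}$.

## 3 Leveraging Fixed Relations to Learn Task Relations

We use the fixed relation to find a representation of the domains. The representation then defines the relation used at test time.

### 3.1 Building the Test-Domain Model

Given $V\in\mathbb R^{p\times q}$ with orthonormal columns and $s\in(0,1)$, we average the heads as D³G does:
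$$\hat\theta_{V,s}(m_0)=\frac{\sum_i w_{i}\varphi_i}{\sum_i w_{i}},\qquad w_{i}=\exp\Big(-\frac{|sV^\top m_i-V^\top m_0|^2}{2(1-s^2)}\Big). \tag{2}$$

### 3.2 Extracting a Representation from Related Pairs

For a related pair, put $n_{ij}=(m_i-a_{ij}m_j)/(1-a_{ij}^2)$. For a set $\Pi$ of disjoint pairs, define
$$\hat H=\frac1{|\Pi|}\sum_{\{i,j\}\in\Pi}\langle\varphi_i,\varphi_j\rangle\Big(\frac{n_{ij}n_{ji}^\top+n_{ji}n_{ij}^\top}{2}+\frac{a_{ij}}{1-a_{ij}^2}I\Big). \tag{3}$$
The mean of $\hat H$ is positive semidefinite and receives a contribution from every positive Hermite degree of $\theta$.

**Algorithm 1.** *Parameters: $\rho,\tau,s$.*

1. Greedily choose a maximal set $\Pi$ of disjoint pairs with $a_{ij}\ge\rho$.
2. Let $V$ collect the eigenvectors of $\hat H$ with eigenvalue above $2\tau$.
3. Predict with (2).

### 3.3 Refining Very Weak Relations

For single-index tasks with a known channel, we use two further procedures. Each returns a unit vector $\hat u$ for use in (2). Here $\Pi$ is a *band* of ordered pairs, $\Pi=\{(i,j):i\ne j,\ \rho\le a_{ij}<2\rho\}$.

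**Spectral step.** Given a symmetric matrix $Q$ computed from the datasets, return an eigenvector of $M^\top QM-\operatorname{tr}(AQ)I$ with largest absolute eigenvalue. The main choice is
$$Q_{ij}=\zeta_k(S_i)\zeta_k(S_j)\mathbf 1\{(i,j)\in\Pi\}. \tag{4}$$

**Seeding and amplification.** Split the coordinates into $R$ blocks of size $\lfloor p/\log p\rfloor$ and a last block containing the rest, where $R$ is a constant. Let $M_t$ consist of the $p_t$ columns in block $t$. Starting from a seed $b^1\in\mathbb R^N$, iterate
$$v^t=M_t^\top b^t,\qquad x^t=\frac{M_tv^t-p_tAb^t}{|v^t|},\qquad b_i^{t+1}=\zeta_k(S_i)h_{k-1}(x_i^t). \tag{5}$$
Return $v^{R+1}/|v^{R+1}|$, padded with zeros. The main seed is
$$b_i^1=\zeta_{k+1}(S_i)\sum_{j:(i,j)\in\Pi}\zeta_k(S_j). \tag{6}$$
The related pairs supply a faint initial signal, and all $N$ domains amplify it.

## 4 Theoretical Analysis

We begin with relations of constant strength and an arbitrary head map. The benchmark is the best model that is Lipschitz in an $r$-dimensional linear representation:
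$$\mathrm{opt}_{r,G}=\inf_{U,g}\ \mathbb E|g(U^\top m_0)-\theta(m_0)|^2 .$$
Here $U\in\mathbb R^{p\times r}$ has orthonormal columns and $g:\mathbb R^r\to\mathbb R^d$ is $G$-Lipschitz.

**Theorem 4.1.** *Fix $\kappa,r,G$ and $\rho,\varepsilon\in(0,1)$. There are $C,\tau,s$, depending only on these quantities, with the following property. If $A$ satisfies (1) and at least $Cp$ pairs of distinct domains have $a_{ij}\ge\rho$, then for every head map, Algorithm 1 satisfies*
$$\mathcal R(\hat\theta_{V,s})\le \mathrm{opt}_{r,G}+\varepsilon$$
*with probability at least $1-3e^{-p}$.*

In particular, if every domain has a relative of strength at least $\rho$, then $O(p)$ domains and one eigendecomposition suffice. The algorithm needs no knowledge of the task. The proof is in Appendix A.2.

We next ask how weak or how scarce the relations can be. We consider single-index tasks under (1) and two further assumptions:

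- **(i)** The channel has $3\le k<\infty$, and $1/\lambda\le L\le\lambda$ for a constant $\lambda$.
- **(ii)** For a constant $\gamma>0$, we have $a_{ij}\le p^{-\gamma}$ whenever $i\ne j$.

The bound on $L$ holds, for instance, in classification with a common input law, a fixed number of examples per domain, and label probabilities bounded away from zero. Define
$$\mathcal E_l=\sum_{i\ne j}a_{ij}^{2l},\qquad \Psi=\frac{N(\sqrt p+\mathcal E_k)^{k-2}}{p^{k-1}},\qquad \Psi_{\rm ev}=\frac N{p^{k/2}}+\frac{\mathcal E_{k-1}}p .$$
Limits are taken as $p\to\infty$, and $N$ and $A$ may vary with $p$.

**Theorem 4.2.** *Assume (1), (i) and (ii), and fix $\eta>0$. Suppose that $\Psi_{\rm ev}\ge p^\eta$, or that the channel is skewed and $\Psi\ge p^\eta$. Then a polynomial-time algorithm that knows $A$ and the channel returns a unit vector $\hat u$ with $|\langle\hat u,u\rangle|\to1$ in probability. For every $\varepsilon>0$ there is an $s$ such that $\mathcal R(\hat\theta_{\hat u,s})\le\varepsilon$ with probability tending to one.*

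For the converse, say that a predictor has *degree* $D$ if
$$F=\sum_{I\subseteq[N],\,|I|\le D}F_I\big(m_0,\dots,m_N,(S_i)_{i\in I}\big)$$
for square-integrable functions $F_I$. The dependence on the meta-data is unrestricted. Degree one already includes every average of heads whose weights are computed from meta-data alone.

**Theorem 4.3.** *Assume (1), (i) and (ii), and fix $\eta>0$. Suppose that $\Psi\le p^{-\eta}$, or that the channel is even and $\Psi_{\rm ev}\le p^{-\eta}$. Then there is $c>0$ such that, uniformly over predictors of degree at most $p^c$,*
$$\mathbb E|F-\vartheta(Z_0)|^2\ge \mathbb E|\vartheta(Z)-\mathbb E\vartheta(Z)|^2-o(1).$$
*This remains true if the test domain is related to the training domains, provided the enlarged relation matrix satisfies (1) and (ii).*

Up to factors $p^{o(1)}$, the threshold is therefore $\Psi=1$ for skewed channels and $\Psi_{\rm ev}=1$ for even channels. At $A=I$, both reduce to the known exponent $N=p^{k/2}$. The relation graph enters through a single power sum of its weights, whatever its shape. The proofs are in Appendices A.3 and A.4.

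## 5 Illustrative Task

**Task Description.** Let $\beta$ be a smooth, even, compactly supported probability density. Each domain holds one label $\varphi(S)=S\in\{\pm1\}$ with mean
$$\vartheta(z)=c_0e^{z^2/2}\big(\beta^{(k)}(z)+c_1\beta^{(k+1)}(z)\big),$$
where $c_0>0$ is small enough that $|\vartheta|\le1/2$. Integration by parts shows that the generative exponent is $k$. The channel is skewed if $c_1\ne0$, and it is even if $c_1=0$ and $k$ is even. Since $\vartheta$ is Lipschitz, $\mathrm{opt}_{1,G}=0$ for a constant $G$ whenever $|u|\le2$.

**Results and Analysis.** Suppose the domains come in pairs of strength $p^{-\gamma}$, so that $\mathcal E_l=Np^{-2l\gamma}$. The critical value of $\log N/\log p$ is then
$$\min\Big\{\frac k2,\ 1+\frac{2\gamma k(k-2)}{k-1}\Big\}\ \ \text{(skewed)},\qquad \min\Big\{\frac k2,\ 1+2\gamma(k-1)\Big\}\ \ \text{(even)}.$$
The table gives the exponents implied by our theorems for $k=10$.

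| Fixed relation | Skewed | Even |
|---|---|---|
| None | 5 | 5 |
| All domains paired, strength $p^{-1/4}$ | 5 | 5 |
| All domains paired, strength $p^{-1/10}$ | 25/9 | 14/5 |
| Only $p^{0.9}$ pairs, strength $p^{-1/200}$ | 13/5 | 5 |
| All domains paired, constant strength | at most 1 | at most 1 |

In the second row, the relation is far above the $p^{-1/2}$ noise level of cosine similarity, yet it does not lower the exponent. In the fourth row, a vanishing fraction of related domains nearly halves the exponent for the skewed task and leaves it unchanged for the even task.

## 6 Related Work

We discuss three lines of work: domain generalization, index models, and low-degree lower bounds.

**Domain Generalization.** Yao et al. (2024) bound the risk of relation-weighted heads given the representation. Gjorgjevski et al. (2024) analyze averaging on latent position graphs, and Dwork et al. (2025) characterize how many domains suffice statistically. Xiang and Zhou (2026) use calibration meta-data to turn a sparse PCA problem into sparse mean recovery. Our gain instead comes from dependence between domains.

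**Index Models and Correlated Examples.** The generative exponent is due to Damian et al. (2024) and was extended to multi-index models by Damian et al. (2025). Both works treat independent samples. Cornacchia et al. (2025) make low-dimensional functions easier to learn by randomly shifting the input law. Here the law of each domain is unchanged.

The idea that correlated examples reveal Fourier weight comes from Bshouty et al. (2005). Arpe and Mossel (2008) used it to learn Boolean juntas agnostically. The closest work to Theorem 4.1 is that of Diakonikolas et al. (2024), who learn Gaussian multi-index models agnostically with *query access*. We follow their reduction of dimension through a smoothed influence matrix. Theorem 4.1 replaces the queries by $O(p)$ passively observed, mutually dependent pairs. To our knowledge, the thresholds of Theorems 4.2 and 4.3 are new. Iteration (5) adapts tensor power iteration with side information (Montanari and Richard, 2014), and its analysis uses Gaussian conditioning as in Bolthausen (2014).

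**Low-Degree Lower Bounds.** Our lower bound builds on the cumulant method of Schramm and Wein (2022), in the dual form of Sohn and Wein (2025). Our notion of degree is a version of coordinate degree (Kunisky, 2024). The new ingredient is Lemma A.8, which bounds the diagram sums for arbitrary weighted relation graphs.

## 7 Conclusion

With Gaussian meta-data, a fixed relation that carries no information about the task can make the task's own relation efficiently learnable. Linearly many related pairs of constant strength suffice for any fixed accuracy. For polynomially weak relations and noisy single-index tasks that are skewed or even, one power sum of the weights determines where our algorithms succeed and low-degree predictors fail.

## Appendix A: Detailed Proofs

### A.1 Gaussian Tools

Norms of functions are Gaussian $L^2$ norms. We write $\theta_l$ for the Hermite component of degree $l$, $P_V$ for conditional expectation given $V^\top m$, and $T_s\theta=\sum_ls^l\theta_l$. Mehler's formula gives
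$$\mathbb E\langle\theta(m_i),\theta'(m_j)\rangle=\sum_la_{ij}^l\langle\theta_l,\theta'_l\rangle.$$
Condition (1) implies that $\|A\|\le\kappa$ and that $a_{ij}\le1-1/\kappa$ for $i\ne j$. It also implies that each domain has at most $\kappa/\rho$ relatives of strength at least $\rho$.

**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be centered functions of the meta-data and datasets of disjoint groups of domains, with subexponential norms at most $C_0$. For $\tau\le1$,*
$$\mathbb P\Big(\Big|\frac1n\sum_jY_j\Big|>\tau\Big)\le2e^{-cn\tau^2},\qquad c=c(\kappa,C_0)>0.$$

*Proof.* We use Theorem 1 of Chen et al. (2015). If the covariance of centered jointly Gaussian vectors $X_j$ is at most $\varrho$ times its block diagonal, then $\mathbb E\prod_j f_j(X_j)\le\prod_j(\mathbb Ef_j(X_j)^\varrho)^{1/\varrho}$ for all measurable $f_j\ge0$. By (1), this applies with $\varrho=\kappa^2$.

Take $f_j=\mathbb E[e^{tY_j}\mid M]$. Jensen's inequality gives $\mathbb Ee^{t\sum_j Y_j}\le\prod_j(\mathbb Ee^{\varrho tY_j})^{1/\varrho}\le e^{Cnt^2}$ for small $|t|$. Chernoff's bound finishes the proof. ∎

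**Lemma A.2.** *Let $X_i$ be jointly Gaussian standard vectors with $\operatorname{Cov}(X_i,X_j)=a_{ij}I$. Suppose that, given these vectors, the datasets are independent and the law of $S_i$ depends only on $X_i$.*

*(a) If each $Y_i$ is a function of $(X_i,S_i)$ with variance $O(1)$, then $\operatorname{Var}\sum_{i\in I}Y_i=O(|I|)$ for every $I$.*

*(b) If $\Pi$ is a band at level $\rho$ and each $Y_{ij}$ is a function of $(X_i,X_j,S_i,S_j)$ with variance $O(1)$, then $\operatorname{Var}\sum_\Pi Y_{ij}=O(|\Pi|/\rho)$.*

*Proof.* The correlation between functions of two jointly Gaussian vectors is at most the largest correlation between linear functions of them (Janson, 1997, Chapter 10). After averaging over the datasets, this gives $|\operatorname{Cov}(Y_i,Y_j)|\le Ca_{ij}$, which proves (a).

Using $A\succeq I/\kappa$, it also gives
$$|\operatorname{Cov}(Y_{ij},Y_{i'j'})|\le C(a_{ii'}+a_{ij'}+a_{ji'}+a_{jj'}).$$
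For overlapping pairs this holds because one term on the right equals one. If $\mathbf d$ is the degree vector of $\Pi$, the variance is at most $C\mathbf d^\top A\mathbf d\le C\kappa|\mathbf d|^2=O(|\Pi|/\rho)$. ∎

**Lemma A.3.** *For all $q,s,\varepsilon$ there is $C=C(\kappa,q,s,\varepsilon)$ such that the following holds if $N\ge Cp$. With probability at least $1-2e^{-p}$, every $V$ with at most $q$ orthonormal columns satisfies $\|\hat\theta_{V,s}-T_sP_V\theta\|\le\varepsilon$.*

*Proof.* Let $V$ have $q'\le q$ columns, and put $z=V^\top m_0$. Both functions take values in the unit ball. It therefore suffices to approximate uniformly on $|z|\le R_0$, for a large constant $R_0$.

The weight $w_i$ is proportional to the conditional density of $z$ when $z=sV^\top m_i+\sqrt{1-s^2}\,\mathcal N(0,I)$. Hence, for a unit vector $y\in\mathbb R^d$,
$$\mathbb Ew_i=(1-s^2)^{q'/2}e^{-|z|^2/2},\qquad \mathbb E[w_i\langle y,\varphi_i\rangle]=\mathbb Ew_i\cdot\langle y,T_sP_V\theta(m_0)\rangle .$$
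The first mean is bounded below by a constant on $|z|\le R_0$.

With probability at least $1-e^{-N/2}$, we have $\|M\|\le3\sqrt{\kappa N}$. On this event, $N^{-1}\sum_i|(V-V')^\top m_i|\le3\sqrt\kappa\|V-V'\|_F$. So the averages of $w_i$ and of $w_i\langle y,\varphi_i\rangle$, and their means, are $O(1)$-Lipschitz in $(V,z,y)$.

This parameter set has a net of any constant precision with $e^{O(p)}$ points. Lemma A.1 and a union bound make both averages uniformly accurate to any prescribed constant when $C$ is large. Taking their ratio proves the lemma. ∎

### A.2 Proof of Theorem 4.1

Put $\varepsilon'=\varepsilon/24$. Choose an integer $K\ge\max\{1,rG^2/\varepsilon'^2\}$, and then choose $\tau$ and $s$ so that $3r\tau\rho^{1-K}=\varepsilon'^2$ and $1-s^K=\varepsilon'$.

*The mean of $\hat H$.* Fix a pair, write $a=a_{ij}$, and fix a unit vector $x$. Differentiating the joint density of $(m_i,m_j)$ along $x$, once in each argument, multiplies it by $\langle x,n_{ij}\rangle\langle x,n_{ji}\rangle+a/(1-a^2)$. Integration by parts and Mehler's formula give
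$$\mathbb E\Big[\langle\varphi_i,\varphi_j\rangle\Big(\langle x,n_{ij}\rangle\langle x,n_{ji}\rangle+\frac a{1-a^2}\Big)\Big]=\sum_{l\ge1}a^{l-1}\|\partial_x\theta_l\|^2 . \tag{7}$$
Here we first replace $\varphi_i,\varphi_j$ by their conditional means $\theta(m_i),\theta(m_j)$. The identity is then immediate for polynomial $\theta$. It extends to $L^2$ because the density of $(m_i,m_j)$ relative to the product measure, times any polynomial, is square integrable.

Thus $\bar H=\mathbb E\hat H$ is positive semidefinite. Since $\|\nabla\theta_l\|^2=l\|\theta_l\|^2$ and $la^{l-1}\le1/(1-a)\le\kappa$, we have $\operatorname{tr}\bar H\le\kappa$.

*Concentration.* The pairs of strength at least $\rho$ form a graph with degrees at most $\kappa/\rho$. Hence $|\Pi|\ge Cp\rho/(2\kappa)$, and $N\ge2|\Pi|$. The variable in (7) has bounded subexponential norm. Lemma A.1, applied on a $1/4$-net of the sphere, gives $\|\hat H-\bar H\|\le\tau$ with probability at least $1-e^{-p}$ when $C$ is large.

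On this event $V$ has at most $\kappa/\tau$ columns. By (7), every unit vector $x\perp V$ satisfies
$$\rho^{K-1}\|\partial_x\theta_{\le K}\|^2\le x^\top\bar Hx\le3\tau. \tag{8}$$

*Comparison with the benchmark.* Let $f(m)=g(U^\top m)$ be a competitor. Since $\|\nabla f\|^2\le rG^2$, we have $\|f-f_{\le K}\|\le\varepsilon'$.

Let $W$ be the span of $V$ and $U$. Among polynomials of degree at most $K$ on $W$, the best approximation to $\theta$ is $P_W\theta_{\le K}$. Therefore
$$\|\theta-P_W\theta_{\le K}\|\le\|\theta-f\|+\varepsilon'.$$
The orthogonal complement of $V$ in $W$ has dimension at most $r$. The Gaussian Poincaré inequality in these directions and (8) give
$$\|P_W\theta_{\le K}-P_V\theta_{\le K}\|^2\le3r\tau\rho^{1-K}=\varepsilon'^2 .$$
By orthogonality,
$$\|\theta-T_sP_V\theta\|^2=\|\theta-P_V\theta\|^2+\sum_l(1-s^l)^2\|P_V\theta_l\|^2\le\|\theta-P_V\theta_{\le K}\|^2+\varepsilon'^2 .$$
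Lemma A.3 with accuracy $\varepsilon'$ now yields $\sqrt{\mathcal R}\le\sqrt{\mathrm{opt}_{r,G}}+4\varepsilon'$. Since $\mathrm{opt}_{r,G}\le1$, the theorem follows. ∎

### A.3 Proof of Theorem 4.2

We may assume $\eta\le1/4$. Statements below hold with probability $1-o(1)$. The symbol $\mathcal L$ denotes a power of $\log p$ that may change between occurrences.

Put $\sigma=|u|$, $\bar u=u/\sigma$ and $\delta=\sigma^2-1$. Let $\omega_t$ be the norm of $\bar u$ on block $t$. We condition on a value of $u$ for which
$$\frac{1}{\sqrt p\log p}\le|\delta|\le\frac{\log p}{\sqrt p},\qquad \omega_t^2\asymp\frac1{\log p}\quad(t\le R).$$
Such values have probability $1-o(1)$, and they satisfy $\omega_{R+1}\to1$. Let $X=M\bar u\sim\mathcal N(0,A)$.

Define $f(x)=\int\zeta_k\,dP_{\sigma x}$ and $\tilde f(x)=\int\zeta_{k+1}\,dP_{\sigma x}$, with scalar Hermite coefficients $f_l$ and $\tilde f_l$. At $\sigma=1$ these coefficients are $\langle\zeta_k,\zeta_l\rangle_{\bar P}$ and $\langle\zeta_{k+1},\zeta_l\rangle_{\bar P}$, which vanish for $0\le l<k$.

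If $F$ has coefficients $F_l$, the Hermite generating function shows that $F(\sigma\,\cdot)$ has coefficients
$$\sigma^l\sum_{j\ge0}\sqrt{\frac{(l+2j)!}{l!}}\ \frac{(\delta/2)^j}{j!}F_{l+2j}.$$
Hence $f_k=\|\zeta_k\|_{\bar P}^2+o(1)$ and $\tilde f_{k+1}=\|\zeta_{k+1}\|_{\bar P}^2+o(1)$. For $0\le j\le k$,
$$f_{k-j},\ \tilde f_{k-j}=O(|\delta|^{\lceil j/2\rceil}),\qquad |f_{k-j}|\asymp|\delta|^{j/2}\ \text{ for even }j. \tag{9}$$
We also use the identity $(xF)_l=\sqrt{l+1}F_{l+1}+\sqrt lF_{l-1}$.

**Lemma A.4.** *Let $Q$ be a symmetric matrix computed from the datasets, and put $\Lambda=X^\top QX-\operatorname{tr}(AQ)$. Then*
$$\|M^\top QM-\operatorname{tr}(AQ)I-\Lambda\bar u\bar u^\top\|=O_P\big(\sqrt p\,\|Q\|_F+p\|Q\|+\sqrt p\,|QX|\big).$$
*If the right side is $o_P(|\Lambda|)$, the spectral step gives $|\langle\hat u,\bar u\rangle|\to1$.*

*Proof.* In a basis starting with $\bar u$, we have $M=[X,\ A^{1/2}W]$, where $W$ is standard Gaussian and independent of $X$ and the datasets. The off-diagonal block $W^\top A^{1/2}QX$ has norm $O_P(\sqrt p|QX|)$.

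The remaining block is $W^\top Q'W-\operatorname{tr}(Q')I$, where $Q'=A^{1/2}QA^{1/2}$. The Hanson–Wright inequality on a $1/4$-net bounds its norm by $O_P(\sqrt p\|Q'\|_F+p\|Q'\|)$. The last claim follows from the Davis–Kahan theorem. ∎

For iteration (5), let $\bar u_t$ be the unit vector along the restriction of $u$ to block $t$, and let $X^t=M_t\bar u_t$. The vectors $X^t$ are independent $\mathcal N(0,A)$, and $X=\sum_t\omega_tX^t$. Put
$$\pi_t=\langle X^t,b^t\rangle,\qquad \nu_t^2=(b^t)^\top Ab^t,\qquad \mathrm{snr}_t=\frac{\pi_t^2}{p\nu_t^2}.$$

**Lemma A.5.** *Let $N\le p^k$, let $p^{-1/2}\le\mu\le1$, and suppose $(N/p)\mu^{k-2}\ge p^{\eta'}$ for a constant $\eta'>0$. If $b^1$ is computed from the datasets and $\mathrm{snr}_1\ge\mu$ with probability $1-o(1)$, then (5) with $R=\lceil1/\eta'\rceil+1$ gives $|\langle\hat u,\bar u\rangle|\to1$.*

*Proof.* Condition on all the $X^{t'}$, on the datasets, and on the blocks before $t$. This fixes $b=b^t$. In a suitable basis, $M_t=[X^t,\ A^{1/2}W]$, where $W$ is still standard Gaussian.

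Let $e=A^{1/2}b/\nu_t$ and $\chi=|W^\top e|$, so that $\chi^2$ is chi-squared with $p_t-1$ degrees of freedom. Since $W^\top e$ is independent of $(I-ee^\top)W$, we can write
$$WW^\top e=\chi^2e+\chi(I-ee^\top)g,$$
where $g\sim\mathcal N(0,I_N)$ is independent of $\chi$ and of the conditioning.

We have $|v^t|^2=\pi_t^2+\nu_t^2\chi^2$. Put $\alpha=\pi_t/|v^t|=\langle v^t,\bar u_t\rangle/|v^t|$ and $Y=A^{1/2}g$. Then
$$x^t=\alpha X^t+\sqrt{1-\alpha^2}\,Y+\frac{\chi^2-p_t-\chi\langle e,g\rangle}{|v^t|}Ab,\qquad \alpha^2\ge\frac{\mathrm{snr}_t}{\mathrm{snr}_t+2}. \tag{10}$$
The last vector in the expression for $x^t$ has norm $O_P(1)$, because $|Ab|\le\sqrt\kappa\nu_t$ and $|v^t|\ge\nu_t\chi$. All coordinates in (10) are therefore at most $\mathcal L$ in absolute value. It follows that $\nu_{t+1}^2\le N\mathcal L$. It also follows, by Cauchy–Schwarz, that deleting the last vector changes $\pi_{t+1}$ by at most $\sqrt N\mathcal L$.

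After this deletion, the Hermite addition formula expresses $\pi_{t+1}$ as
$$\sum_{l=0}^{k-1}\binom{k-1}{l}^{1/2}\alpha^l(1-\alpha^2)^{(k-1-l)/2}\sum_iX_i^{t+1}\zeta_k(S_i)h_l(X_i^t)h_{k-1-l}(Y_i).$$
The inner sums do not involve $\alpha$. Unconditionally, each has variance $O(N)$ by Lemma A.2(a). Their means vanish for $l<k-1$, because $Y$ is independent of the other factors. For $l=k-1$ the mean is $N\sqrt k\,\omega_{t+1}\omega_t^{k-1}f_k$. Hence
$$|\pi_{t+1}|\ge N|\alpha|^{k-1}/\mathcal L-\sqrt N\mathcal L .$$

Suppose $\mathrm{snr}_t\ge\mu_t$, where $\mu\le\mu_t\le1$. Then $\alpha^2\ge\mu_t/3$ and $N\mu_t^{k-1}\ge p\mu\ge\sqrt p$, so the first term dominates. Therefore
$$\mathrm{snr}_{t+1}\ge\frac{N\mu_t^{k-1}}{p\mathcal L}\ge p^{\eta'/2}\mu_t .$$
By induction, $\mathrm{snr}_R\ge1$ and $\mathrm{snr}_{R+1}\ge p^{\eta'/2}$. The inequality in (10) for the last block, together with $\omega_{R+1}\to1$, proves the lemma. ∎

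We now distinguish three cases. The algorithm can tell them apart from $N$ and $A$.

*Case 1: $N\ge p^{k/2+\eta/2}$.* Keep only $\lceil p^{k/2+\eta/2}\rceil$ domains.

If $k$ is even, use the spectral step with $Q=\operatorname{diag}(\zeta_k(S_i))$. Then $\Lambda=\sqrt2Nf_2+O_P(\sqrt N)$, and the error in Lemma A.4 is $O_P(\sqrt{pN})$. By (9), $Nf_2^2/p\ge p^{\eta/2}/\mathcal L$, so the step succeeds.

If $k$ is odd, use the seed $b_i^1=\zeta_k(S_i)$. Then $\pi_1=N\omega_1f_1+O_P(\sqrt N)$ and $\nu_1^2=O(N)$. By (9), $Nf_1^2\ge p^{1/2+\eta/2}/\mathcal L$. Lemma A.5 applies with $\mu=p^{-1/2}$ and $\eta'=\eta/2$.

In the remaining cases, $N<p^{k/2+\eta/2}$. Entries below $p^{-1/3}$ contribute at most $\kappa Np^{-(2l-1)/3}$ to $\mathcal E_l$. This is $O(p)$ for $l=k-1$ and $O(1)$ for $l=k$. The other entries fall into $O(\log p)$ bands, each with $\rho\ge p^{-1/3}\gg|\delta|$.

*Case 2: $\Psi_{\rm ev}\ge p^\eta$.* Then $\mathcal E_{k-1}\ge p^{1+\eta}/2$, so some band has $|\Pi|\rho^{2k-2}\ge p^{1+\eta}/\mathcal L$. Use (4) with this band. A pair of strength $a$ contributes
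$$\sum_la^l(xf)_l^2-a\sum_la^lf_l^2\ \ge\ ca^{k-1}-O(a^{k+1})$$
to $\mathbb E\Lambda$, by (9). Assumption (ii) then gives $\mathbb E\Lambda\gtrsim|\Pi|\rho^{k-1}$. Lemma A.2(b) gives $\operatorname{Var}\Lambda=O(|\Pi|/\rho)=O(p|\Pi|)$.

We have $\|Q\|_F^2=O(|\Pi|)$. Also $p\|Q\|=O(p/\rho)=O(\sqrt{p|\Pi|})$, because $|\Pi|\rho^2\ge p$. Lemma A.2(a), applied to each row, gives
$$\mathbb E|QX|^2=O(|\Pi|+f_1^2|\Pi|/\rho)=O(|\Pi|).$$
All errors are thus $O_P(\sqrt{p|\Pi|})$, which is $o(\mathbb E\Lambda)$. Lemma A.4 applies.

*Case 3: the channel is skewed and $\Psi\ge p^\eta$.* Then
$$\mathcal E_k\ge p^{1/2+\eta/(2k)},\qquad (N/p)(\mathcal E_k/p)^{k-2}\gtrsim p^\eta. \tag{11}$$
Choose a band with $|\Pi|\rho^{2k}\ge\mathcal E_k/\mathcal L$, and use the seed (6). Since $\mathbb E[X^1\mid X]=\omega_1X$, a pair of strength $a$ contributes $\omega_1\sum_la^l(x\tilde f)_lf_l$ to $\mathbb E\pi_1$.

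The term $l=k$ of this sum is positive and of order $a^k$, because the channel is skewed. The terms $l>k$ sum to $O(a^{k+1})$. By (9), the term $l=k-j$ is $O(|\delta|^ja^{k-j})=o(a^k)$ for $j\ge1$. Hence $\mathbb E\pi_1\ge|\Pi|\rho^k/\mathcal L$.

By Lemma A.2(b), $(\mathbb E\pi_1)^2/\operatorname{Var}\pi_1\ge\rho\,\mathcal E_k/\mathcal L\to\infty$. By Lemma A.2(a), $\mathbb E\nu_1^2=O(|\Pi|+f_0^2|\Pi|/\rho)=O(|\Pi|)$. Therefore
$$\mathrm{snr}_1\ge\mu:=\min\{1,\ \mathcal E_k/(p\mathcal L)\}\ge p^{-1/2}.$$
Finally, (11) gives $(N/p)\mu^{k-2}\ge p^{\eta/k}$. When $\mu=1$, this uses $\mathcal E_k\le\kappa N$. Lemma A.5 applies.

*The risk.* In every case $N/p\to\infty$, so Lemma A.3 applies conditionally on $u$. Let $\alpha=\langle\hat u,\bar u\rangle$, and let $\vartheta_l^\sigma$ be the Hermite coefficients of $\vartheta(\sigma\,\cdot)$. Then, in probability,
$$\|\theta-T_sP_{\hat u}\theta\|^2=\sum_l|\vartheta_l^\sigma|^2\big(1-(2s^l-s^{2l})\alpha^{2l}\big)\ \longrightarrow\ \sum_l|\vartheta_l^1|^2(1-s^l)^2 .$$
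The limit tends to zero as $s\to1$. ∎

### A.4 Proof of Theorem 4.3

It suffices to treat one coordinate of $\vartheta$. We condition throughout on $m_0,\dots,m_N$. Then $(Z_0,\dots,Z_N)$ is centered Gaussian with covariance $I+\Delta=(\langle m_i,m_j\rangle/p)_{ij}$.

Both hypotheses imply $N\le p^{k/2}$. By Bernstein's inequality, with probability $1-o(1)$,
$$\Delta_{ij}^2\le2a_{ij}^2\mathbf 1\{i\ne j\}+\frac{C\log p}p\qquad\text{for all }0\le i,j\le N. \tag{12}$$
Here $a_{0i}=0$ if the test domain is unrelated. We work on this event.

For $I\subseteq[N]$ and fixed values $S_I$, let $\mathcal K_I(S_I)$ be the joint cumulant, over the $Z$'s, of $\vartheta(Z_0)$ and the variables $L(S_i,Z_i)$, $i\in I$. In particular, $\mathcal K_\emptyset=\mathbb E\vartheta(Z_0)$.

**Lemma A.6.** *Every predictor $F$ of degree $D$ satisfies*
$$\mathbb E(F-\vartheta(Z_0))^2\ge\operatorname{Var}\vartheta(Z_0)-\sum_{1\le|I|\le D}\lambda^{|I|}\|\mathcal K_I\|_\infty^2 .$$

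*Proof.* Define $\psi_I=\mathcal K_I(S_I)/\prod_{i\in I}L(S_i,Z_i)$ and $\psi=\sum_{|I|\le D}\psi_I$.

We have $\int L(S,z)\,d\bar P(S)=1$, and a cumulant of order at least two vanishes if one argument is constant. Hence $\int\mathcal K_I\,d\bar P(S_i)=0$ for each $i\in I$. So, given the $Z$'s, $\psi_I$ has mean zero in each $S_i$ with $i\in I$. It follows that the $\psi_I$ are orthogonal. Moreover, $\mathbb E\psi_I^2\le\lambda^{|I|}\|\mathcal K_I\|_\infty^2$.

Let $F_J$ depend only on $S_J$, where $|J|\le D$. Only the sets $I\subseteq J$ contribute to $\mathbb E[F_J\psi]$, so
$$\mathbb E[F_J\psi]=\int F_J\sum_{I\subseteq J}\mathcal K_I\ \mathbb E_Z\Big[\prod_{i\in J\setminus I}L(S_i,Z_i)\Big]\,d\bar P^{\otimes J}.$$
By the moment–cumulant formula, the inner sum equals $\mathbb E_Z[\vartheta(Z_0)\prod_{i\in J}L(S_i,Z_i)]$. Thus $\mathbb E[F\psi]=\mathbb E[F\vartheta(Z_0)]$. Consequently,
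$$\mathbb E(F-\vartheta(Z_0))^2=\mathbb E(F-\psi)^2+\mathbb E\vartheta(Z_0)^2-\mathbb E\psi^2,$$
which proves the lemma. ∎

In what follows, multigraphs may have loops, and a loop adds two to the degree of its vertex.

**Lemma A.7.** *Let $Z\sim\mathcal N(0,I_v+\Delta)$ with $v\max_{ij}|\Delta_{ij}|<1$. Let $F_1,\dots,F_v$ be bounded by $\lambda$ in absolute value. The joint cumulant of the $F_i(Z_i)$ is a sum of weights $w(\Gamma)$ over connected multigraphs $\Gamma$ on $[v]$, where*
$$|w(\Gamma)|\le\lambda^v\prod_{ij\in\Gamma}v|\Delta_{ij}| .$$
*Moreover, $w(\Gamma)=0$ if some $F_i$ has a vanishing Hermite coefficient of order $\deg_\Gamma(i)$.*

*Proof.* For polynomials, expectation under $\mathcal N(0,I+\Delta)$ equals standard Gaussian expectation after applying $\exp(\frac12\sum_{ij}\Delta_{ij}\partial_i\partial_j)$. Expanding gives $\mathbb E\prod_iF_i(Z_i)=\sum_\Gamma w(\Gamma)$, summed over all multigraphs, with
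$$w(\Gamma)=\prod_{i<j}\frac{\Delta_{ij}^{n_{ij}}}{n_{ij}!}\ \prod_i\frac{\Delta_{ii}^{n_{ii}}}{2^{n_{ii}}n_{ii}!}\sqrt{d_i!}\,(F_i)_{d_i}.$$
Here $n_{ij}$ are the edge multiplicities and $d_i$ are the degrees. Since $(2n)!\le4^n(n!)^2$, the numerical factor is at most
$$\prod_i\Big(\frac{d_i!}{(2n_{ii})!\prod_{j\ne i}n_{ij}!}\Big)^{1/2}\le\prod_iv^{d_i/2}.$$
This proves the bound on $w(\Gamma)$ and the absolute convergence of the sum.

Since $\|\Delta\|<1$, the density of $Z$ relative to $\mathcal N(0,I)$ is square integrable. The expansion therefore passes from Hermite truncations to the $F_i$. The weights factor over connected components, so the cumulant is the sum over connected multigraphs. ∎

Call a multigraph with a distinguished root *admissible* if it is connected and every other vertex has degree at least $k$. Color each edge *strong* or *weak*.

Let $(b_{ij})_{0\le i,j\le N}$ be symmetric and nonnegative, with zero diagonal and row sums at most one. Let $\tau>0$. Label the root by $0$ and the other vertices by elements of $[N]$. A strong edge with labels $i,j$ has weight $b_{ij}$, and a weak edge has weight $\tau$. The *value* of the colored graph is the product of its edge weights, summed over all labelings. Put $B_l=\sum_{i,j\in[N]}b_{ij}^l$.

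**Lemma A.8.** *Suppose that $\sqrt\tau\le\mu\le1$ and*
$$\tau N\mu^{k-2}\le1,\qquad \tau B_{k-1}\le1,\qquad \tau B_k\le\mu .$$
*Then every admissible colored multigraph has value at most one. The third condition can be dropped if all non-root degrees are even.*

*Proof.* We may assume that there are no strong loops, since they have weight zero. Consider the connected components of the strong edges. The root component contributes at most one. To see this, discard its edges outside a spanning tree, and sum out leaves using the bound on row sums.

Let there be $c$ other components and $q$ weak edges. Connectivity gives $q\ge c$. Let $\ell\ge1$ denote the number of ends of weak edges in a given non-root component. These numbers sum to at most $2q$, so
$$\tau^q\le\tau^c\mu^{2(q-c)}\le\prod_{\text{non-root components}}\tau\mu^{\ell-2}.$$
It suffices to show that $\tau\mu^{\ell-2}\Sigma\le1$ for each such component, where $\Sigma$ is its strong weight summed over labelings.

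For a single vertex, $\ell\ge k$ and $\Sigma=N$, so the first condition applies.

For a larger component, put $j=\lfloor\ell/2\rfloor$. A spanning tree has at least two leaves, so some leaf $x$ carries at most $j$ weak ends. Its strong degree $n$ is at least $\max\{k-j,1\}$, and the component remains connected without $x$.

By the AM–GM inequality, the product of the $n$ strong weights at $x$ is at most the average of their $n$-th powers. Consider the term of this average for an edge $xy$. Sum out all vertices other than $x$ and $y$ along a spanning tree of the remaining component, rooted at $y$. Then sum over the labels of $x$ and $y$. This gives
$$\Sigma\le B_n\le B_{\max\{k-j,1\}}.$$
There are three possibilities.

- If $\ell=1$, then $\tau\mu^{-1}\Sigma\le\tau B_k/\mu\le1$. This case cannot occur when all degrees in the component are even, since $\ell$ is then even.
- If $j\ge k-1$, then $\tau\mu^{\ell-2}\Sigma\le\tau N\mu^{2k-4}\le1$, because $B_1\le N$.
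- If $1\le j\le k-1$, then $\tau\mu^{\ell-2}\Sigma\le\tau\mu^{2j-2}B_{k-j}$. The right side is a convex function of $j$. It is at most one at $j=1$ and at $j=k-1$, and hence in between. ∎

We now finish the proof of the theorem. Fix $0<\xi<\min\{\gamma,\eta/k^2,1\}$. Set $b_{ij}=p^\xi a_{ij}^2$ for $i\ne j$, and $\tau=p^{\xi-1}$. For large $p$, the row sums of $b$ are at most $\kappa p^{\xi-\gamma}\le1$. By (12),
$$\Delta_{ij}^2\le p^{-\xi/2}(b_{ij}+\tau). \tag{13}$$

*If $\Psi\le p^{-\eta}$,* take $\mu=\max\{\sqrt\tau,\tau B_k\}$. Then $\tau N\mu^{k-2}\le p^{k^2\xi}\Psi\le1$. Hölder's inequality gives $B_{k-1}^{k-1}\le B_1B_k^{k-2}$, so
$$(\tau B_{k-1})^{k-1}\le\tau N\mu^{k-2}\le1.$$
Since $B_k\le B_{k-1}$, we also have $\mu\le1$. Thus Lemma A.8 applies.

*If the channel is even and $\Psi_{\rm ev}\le p^{-\eta}$,* take $\mu=\sqrt\tau$. Both $\tau N\mu^{k-2}$ and $\tau B_{k-1}$ are at most $p^{k\xi}\Psi_{\rm ev}\le1$. Since $\zeta_l=0$ for odd $l$, only graphs with even non-root degrees have nonzero weight. Lemma A.8 applies to these graphs, and we restrict the sums below to them.

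Let $D\le p^{\xi/20}$, let $1\le|I|\le D$, and put $v=|I|+1$. By (13), Lemma A.7 applies to $\mathcal K_I$. Since $\zeta_1=\dots=\zeta_{k-1}=0$, only admissible graphs on $I\cup\{0\}$ contribute.

There are at most $v^{2e}$ multigraphs with $e$ edges on $v$ labeled vertices. Hence $\sum_\Gamma(2v^2)^{-e(\Gamma)}\le1$, where the sum is over graphs with at least one edge. Connectivity gives $v\le2e$. By Cauchy–Schwarz,
$$\lambda^{|I|}\|\mathcal K_I\|_\infty^2\le\sum_{\Gamma\text{ admissible}}\ \prod_{ij\in\Gamma}2\lambda^6v^4\Delta_{ij}^2 .$$
Insert (13), expand each product into its $2^e$ colorings, and sum over $I$. Each resulting sum over labelings is at most one by Lemma A.8. Therefore
$$\sum_{1\le|I|\le D}\lambda^{|I|}\|\mathcal K_I\|_\infty^2\le D\sum_{e\ge1}\big(4\lambda^6(D+1)^6p^{-\xi/2}\big)^e=o(1).$$
Since $\Delta_{00}\to0$ and $\vartheta$ is bounded, the conditional variance of $\vartheta(Z_0)$ tends to $\operatorname{Var}\vartheta(Z)$. Apply Lemma A.6 and average over the meta-data. This proves the theorem with $c=\xi/20$. ∎

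## Appendix B: Limitations

All results assume Gaussian meta-data and a known relation satisfying (1). The constant that our proof gives in Theorem 4.1 is doubly exponential in $rG^2/\varepsilon^2$, so that theorem is informative mainly about the dependence on $p$.

The thresholds are proved for one hidden direction with a Gaussian prior, and Case 1 of Appendix A.3 uses the random norm of that direction. For channels that are neither skewed nor even, Theorems 4.2 and 4.3 both apply but may leave a gap. Theorem 4.3 is unconditional for low-degree predictors, but it is not a lower bound for all polynomial-time algorithms.

Finally, we analyze the procedures of Section 3. They share the averaging rule of D³G, but they learn the relation differently from its gradient-based training.
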